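# IMPROVED GLOBAL CONVERGENCE CONDITIONS FOR A TWO-STEP ITERATIVE METHOD FOR THE ABSOLUTE VALUE EQUATION

Claude

*Autonomous unpublished manuscript*

*In this paper, we study the two-step iteration of Esmaeili, Mirzapour and Mahmoodabadi for the equation $Ax-|x|=b$. They proved global convergence for $\|A^{-1}\|<1/4$ in the spectral norm, and known arguments raise this bound to $1/3$. We prove global R-linear convergence of the same iteration for $\|A^{-1}\|<\sqrt{10}/7=0.4517\ldots$, and we give a cycle with $\|A^{-1}\|<0.472$. We also prove global R-linear convergence for $\rho(|A^{-1}|)<1/2$, and show that it can fail when $\rho(|A^{-1}|)=1/2$. For every value of $\|A^{-1}\|$ up to $1/2$, we find the exact worst-case factor by which one iteration changes the residual norm.*

**Keywords:** Absolute value equation, Two-step iterative algorithm, Generalized Newton method, Global convergence, Lyapunov function.

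**MSC2020:** 65H10, 90C33, 49M15.

## 1. Introduction

This article concerns the absolute value equation (AVE)

$$Ax-|x|-b=0, \tag{1}$$

where $A\in R^{n\times n}$ is nonsingular, $b\in R^n$, and $|\cdot|$ is taken entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\rho$ for the spectral radius. The AVE is a reformulation of the linear complementarity problem and is NP-hard in general; see [10] and the survey [5]. It has a unique solution for every $b$ if $\|A^{-1}\|<1$ [10] or $\rho(|A^{-1}|)<1$ [13].

Mangasarian [9] proved that the generalized Newton method converges from every starting point if $\|A^{-1}\|<1/4$. This bound was later raised to $1/3$ [1,3,8]. Griewank et al. [3] also proved convergence of that method for $\rho(|A^{-1}|)<1/2$ and found cycles just above $1/2$. Its finite termination is studied further in [4,11].

Esmaeili, Mirzapour and Mahmoodabadi [2] proposed a two-step iteration in which the generalized Jacobian is evaluated after one fixed point step. Their main result [2, Proposition 2.4] gives global linear convergence if $\|A^{-1}\|<1/4$ and no iterate is zero. The arguments of [1,3,8] improve this to $1/3$ at once (Remark 2.1). The iteration is a nonsmooth form of Stirling's method, for which the constant $1/3$ in the differentiable case goes back to Rall [12]. We know of no result for this iteration beyond $1/3$. The finite termination arguments of [3,4,11] do not carry over, because the two-step iteration can converge without terminating (Example 3.2).

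In Sect. 2 we prove that the iteration of [2], without any modification, converges R-linearly for every $b$ and every starting point if

$$\|A^{-1}\|<\frac{\sqrt{10}}{7}=0.4517\ldots\qquad\text{or}\qquad\rho(|A^{-1}|)<\frac12 .$$

In part of the first range both the error norm and the residual norm can increase. The proof therefore uses a piecewise quadratic Lyapunov function. Such functions, and the use of quadratic constraints in the analysis of algorithms, are known from control theory [6,7].

In Sect. 3 we show that the second condition is sharp and that the constant in the first cannot be raised to $0.472$. The best constant for the spectral norm is thus located to within $4.5\%$. We do not determine its exact value.

## 2. Convergence of the two-step iterative algorithm

Let

$$f(x)=Ax-|x|-b,\qquad D(x)=\operatorname{diag}(\operatorname{sign}(x)),$$

where $\operatorname{sign}(0)=0$. The iteration of [2] is

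$$
\begin{aligned}
y^k&=x^k-A^{-1}f(x^k),\\
x^{k+1}&=x^k-(A-D(y^k))^{-1}f(x^k).
\end{aligned}\tag{2}
$$

When $A-D(y^k)$ is nonsingular, (2) is equivalent to

$$y^k=A^{-1}(|x^k|+b),\qquad x^{k+1}=y^k+A^{-1}D(y^k)(x^{k+1}-x^k). \tag{3}$$

We begin with some standard facts. For a vector $w>0$, put $\|x\|_w=\max_i|x_i|/w_i$.

**Lemma 2.1.** *Let $\|\cdot\|_*$ be the Euclidean norm or a norm $\|\cdot\|_w$, and let $\|A^{-1}\|_*\le s<1$ in the induced matrix norm. Then the AVE (1) has a unique solution $x^*$, the iteration (2) is well defined, and for all $x$,*

$$(1-s)\|x-x^*\|_*\le\|A^{-1}f(x)\|_*\le(1+s)\|x-x^*\|_*. \tag{4}$$

*Proof.* These norms satisfy $\||x|-|z|\|_*\le\|x-z\|_*$ and $\|D(y)\|_*\le1$. So $x\mapsto A^{-1}(|x|+b)$ is a contraction, and $A-D(y)=A(I-A^{-1}D(y))$ is nonsingular. The bounds (4) follow from $A^{-1}f(x)=x-x^*-A^{-1}(|x|-|x^*|)$. □

We treat the two halves of an iteration separately. Define

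$$r^k=y^k-x^k=-A^{-1}f(x^k),\qquad p^k=x^{k+1}-y^k,$$

$$u^k=D(y^k)(x^{k+1}-x^k),\qquad v^k=|x^{k+1}|-|x^k|-u^k .$$

**Lemma 2.2.** *If the iteration (2) is well defined, then $v^k=-f(x^{k+1})$ and*

$$p^k=A^{-1}u^k,\qquad r^{k+1}=A^{-1}v^k. \tag{5}$$

*Moreover, for every $i$,*

$$|u_i^k|\le|p_i^k+r_i^k|,\qquad |v_i^k|\le2\max\{|p_i^k|,|r_i^k|\}. \tag{6}$$

*Proof.* The first identity in (5) is the second equation in (3). By (2), $A(x^{k+1}-x^k)=u^k-f(x^k)$. Hence

$$f(x^{k+1})=f(x^k)+A(x^{k+1}-x^k)-|x^{k+1}|+|x^k|=-v^k,$$

which gives the second identity. The first bound in (6) holds because $x^{k+1}-x^k=p^k+r^k$.

For the second bound, let $g(\xi)=|\xi|-\operatorname{sign}(y_i^k)\xi$. This function is nonnegative, has Lipschitz constant at most $2$, and vanishes at $y_i^k$. Therefore

$$0\le g(x_i^{k+1})\le2|p_i^k|,\qquad 0\le g(x_i^k)\le2|r_i^k|.$$

Since $v_i^k=g(x_i^{k+1})-g(x_i^k)$, the bound follows. □

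The maximum in (6), in place of a sum, leads to our first convergence result.

**Proposition 2.1.** *Let $\rho(|A^{-1}|)<1/2$. Then, for every $b$ and $x^0$, the iteration (2) is well defined and converges to the unique solution $x^*$ of the AVE (1), with*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le2\rho(|A^{-1}|)<1 .$$

*In particular, this holds if $\|A^{-1}\|_1<1/2$ or $\|A^{-1}\|_\infty<1/2$.*

*Proof.* Choose $s$ with $\rho(|A^{-1}|)<s<1/2$. Let $w=\sum_{j\ge0}s^{-j}|A^{-1}|^je$, where $e$ is the vector of ones. Then $w>0$ and $|A^{-1}|w\le sw$. So $\|A^{-1}\|_w\le s$, and Lemma 2.1 applies.

By Lemma 2.2, $\|p^k\|_w\le s(\|p^k\|_w+\|r^k\|_w)$, and hence $\|p^k\|_w\le\|r^k\|_w$. The same lemma now gives

$$\|r^{k+1}\|_w\le s\|v^k\|_w\le2s\|r^k\|_w .$$

By (4) and the equivalence of norms, $\limsup\|x^k-x^*\|^{1/k}\le2s$. Let $s$ decrease to $\rho(|A^{-1}|)$. The last assertion follows because both of the norms mentioned bound $\rho(|A^{-1}|)$. □

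We turn to the spectral norm, and first find the exact effect of one iteration on the residual.

**Proposition 2.2.** *Let $s=\|A^{-1}\|\le1/2$. Then the iteration (2) satisfies*

$$\|f(x^{k+1})\|\le q(s)\|f(x^k)\|,\qquad q(s)=2s\sqrt{\frac{1-s^2}{1-2s^2}} .$$

*For each $s\in(0,1/2]$, no smaller factor is valid for all $A$, $b$ and $x^0$ with $\|A^{-1}\|=s$, even when $n=2$.*

*Proof.* Put $t=s^2$. For real $\xi,\eta$, the Cauchy–Schwarz inequality gives $(\xi+\eta)^2\le\xi^2/(1-t)+\eta^2/t$. Using this in both orders, we obtain

$$\frac{1-2t}{1-t}\max\{\xi^2,\eta^2\}\le\xi^2+\eta^2-t(\xi+\eta)^2 .$$

Take $(\xi,\eta)=(p_i^k,r_i^k)$ and sum over $i$. Lemma 2.2 gives $\|p^k\|^2\le t\|p^k+r^k\|^2$, so

$$\frac{1-2t}{4(1-t)}\|f(x^{k+1})\|^2\le\|p^k\|^2+\|r^k\|^2-t\|p^k+r^k\|^2\le\|r^k\|^2\le t\|f(x^k)\|^2 .$$

This is the stated bound.

For sharpness, let $\omega=\sqrt{t(1-t)/(1-3t+t^2)}$ and

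$$d=(1,-\omega)^T,\qquad p=(t,-(1-t)\omega)^T,\qquad r=d-p=(1-t,-t\omega)^T .$$

Then $\|p\|^2=t\|d\|^2$ and $\|r\|^2=(1-t)(1-2t)\|d\|^2$. Choose an orthogonal matrix $U$ such that $A=s^{-1}U$ satisfies $Ap=d$. For $\epsilon>0$, set $x^0=\epsilon e-r$ and $b=\epsilon Ae-|x^0|$.

By (3), $y^0=\epsilon e$ and $x^1=\epsilon e+p$. We have $\|f(x^0)\|=\|r\|/s$, while

$$f(x^1)=(|x^0|-x^0)-(|x^1|-x^1)\longrightarrow2(1-t)d\qquad(\epsilon\to0).$$

Thus $\|f(x^1)\|/\|f(x^0)\|\to q(s)$. □

**Remark 2.1.** Let $s=\|A^{-1}\|<1$. The proof in [2] rests on the identity

$$x^{k+1}-x^*=(A-D(y^k))^{-1}\big(|x^k|-|x^*|-D(y^k)(x^k-x^*)\big).$$

Estimating as in [1,3,8] gives $\|x^{k+1}-x^*\|\le\frac{2s}{1-s}\|x^k-x^*\|$. Equality holds in the first step for $n=1$, $A=-1/s$, $b=0$ and $x^0=1$. So the error norm can increase when $s>1/3$. By Proposition 2.2, the residual norm can increase when

$$\frac{\sqrt5-1}{2\sqrt2}=0.4370\ldots<s\le\frac12 .$$

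To pass both of these limits, we weight the components of $r^k$ according to signs. For real numbers, write $\xi\sim\eta$ if both are nonnegative or both are negative. Let

$$Q(\xi,\eta)=12\xi^2+6\xi\eta+8\eta^2=9\xi^2+5\eta^2+3(\xi+\eta)^2. \tag{7}$$

Until the end of Lemma 2.4, $x,y,\hat x,\hat y$ denote arbitrary real numbers. They will later be the $i$th components of $x^k,y^k,x^{k+1},y^{k+1}$. Put

$$\alpha=|x|,\qquad\beta=|\hat x|,\qquad\gamma=|y|,\qquad\delta=|\hat y|,$$

and define

$$
V(x,y)=\begin{cases}30(y-x)^2,&x\sim y,\\ 33.6x^2+49|xy|+30y^2,&x\not\sim y,\end{cases}
$$

$$
W(y,\hat x,\hat y)=\begin{cases}35\hat x^2-88.2|\hat xy|+58.8y^2,&\hat x\sim y\text{ and }\hat x\not\sim\hat y,\\ 35(\hat x-y)^2,&\text{otherwise.}\end{cases}
$$

All decimal coefficients are exact. We have

$$27(y-x)^2\le V(x,y)\le33.6(y-x)^2,\qquad W(y,\hat x,\hat y)\ge20(\hat x-y)^2. \tag{8}$$

Indeed, if $x\not\sim y$, then $|y-x|=\alpha+\gamma$. The upper bound for $V$ is then clear, and

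$$V(x,y)-27(\alpha+\gamma)^2=6.6\alpha^2-5\alpha\gamma+3\gamma^2\ge0 .$$

In the first branch of $W$ we have $|\hat x-y|=|\beta-\gamma|$ and

$$W(y,\hat x,\hat y)-20(\beta-\gamma)^2=15\beta^2-48.2\beta\gamma+38.8\gamma^2\ge0,$$

because $48.2^2=2323.24<2328=4\cdot15\cdot38.8$. The other branches are immediate.

**Lemma 2.3.** *Let $u=\operatorname{sign}(y)(\hat x-x)$ and $v=|\hat x|-|x|-u$. Then*

$$Q(u,v)\le V(x,y)+W(y,\hat x,\hat y).$$

*Proof.* For $y\ne0$, the values of $u$, $v$ and $Q(u,v)$ are as follows.

| Case | Signs | $u$ | $v$ | $Q(u,v)$ |
|---|---|---|---|---|
| 1 | $x\sim y,\ \hat x\sim y$ | $\beta-\alpha$ | $0$ | $12(\alpha-\beta)^2$ |
| 2 | $x\sim y,\ \hat x\not\sim y$ | $-\alpha-\beta$ | $2\beta$ | $12\alpha^2+12\alpha\beta+32\beta^2$ |
| 3 | $x\not\sim y,\ \hat x\sim y$ | $\alpha+\beta$ | $-2\alpha$ | $32\alpha^2+12\alpha\beta+12\beta^2$ |
| 4 | $x\not\sim y,\ \hat x\not\sim y$ | $\alpha-\beta$ | $2(\beta-\alpha)$ | $32(\alpha-\beta)^2$ |

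For $y=0$ we have $Q(u,v)=8(\alpha-\beta)^2$, which does not exceed any entry of the last column. Let $E$ be $V(x,y)+W(y,\hat x,\hat y)$ minus the relevant entry of that column. It suffices to prove $E\ge0$ in each case, allowing $\gamma=0$.

*Case 1.* Put $\xi=\gamma-\alpha$ and $\eta=\beta-\gamma$. By (8),

$$E\ge30\xi^2+20\eta^2-12(\xi+\eta)^2=2(3\xi-2\eta)^2\ge0 .$$

*Case 2.* Here $V=30(\alpha-\gamma)^2$ and $W=35(\beta+\gamma)^2$, so

$$
\begin{aligned}
E&=18\alpha^2-12\alpha\beta+3\beta^2-60\alpha\gamma+70\beta\gamma+65\gamma^2\\
&=3(2\alpha-\beta-4\gamma)^2+6(\alpha-\gamma)^2+46\beta\gamma+11\gamma^2\ge0 .
\end{aligned}
$$

*Case 3.* Here $V=33.6\alpha^2+49\alpha\gamma+30\gamma^2$. If $\hat x\sim\hat y$, then $W=35(\beta-\gamma)^2$ and

$$
\begin{aligned}
E&=1.6\alpha^2-12\alpha\beta+23\beta^2+49\alpha\gamma-70\beta\gamma+65\gamma^2\\
&=0.1(4\alpha-15\beta+24\gamma)^2+0.5\beta^2+2\beta\gamma+7.4\gamma^2+29.8\alpha\gamma\ge0 .
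\end{aligned}
$$

If $\hat x\not\sim\hat y$, then $W=35\beta^2-88.2\beta\gamma+58.8\gamma^2$ and

$$
\begin{aligned}
E&=1.6\alpha^2-12\alpha\beta+23\beta^2+49\alpha\gamma-88.2\beta\gamma+88.8\gamma^2\\
&=0.1(4\alpha-15\beta+29\gamma)^2+0.5(\beta-1.2\gamma)^2+3.98\gamma^2+25.8\alpha\gamma\ge0 .
\end{aligned}
$$

*Case 4.* Here $V\ge33.6\alpha^2$ and $W=35(\beta+\gamma)^2\ge35\beta^2$. So $V+W\ge32(\alpha-\beta)^2$. □

**Lemma 2.4.** *For all real $y,\hat x,\hat y$,*

$$V(\hat x,\hat y)+W(y,\hat x,\hat y)\le4.9\,Q(\hat x-y,\hat y-\hat x).$$

*Proof.* Put $\xi=\hat x-y$ and $\eta=\hat y-\hat x$. The right-hand side is $58.8\xi^2+29.4\xi\eta+39.2\eta^2$. Let $F$ be the right-hand side minus the left-hand side. The form

$$R(\xi,\eta)=23.8\xi^2+29.4\xi\eta+9.2\eta^2$$

is positive definite, because $29.4^2=864.36<875.84=4\cdot23.8\cdot9.2$.

If $\hat x\sim\hat y$, then the left-hand side is $30\eta^2+35\xi^2$, and $F=R(\xi,\eta)\ge0$.

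If $\hat x\not\sim\hat y$ and $\hat x\sim y$, then $(\xi,\eta)=\pm(\beta-\gamma,-\beta-\delta)$ and

$$4.9\,Q(\xi,\eta)=68.6\beta^2-88.2\beta\gamma+58.8\gamma^2+49\beta\delta+29.4\gamma\delta+39.2\delta^2 .$$

Hence $F=29.4\gamma\delta+9.2\delta^2\ge0$.

If $\hat x\not\sim\hat y$ and $\hat x\not\sim y$, then $(\xi,\eta)=\pm(\beta+\gamma,-\beta-\delta)$ and

$$4.9\,Q(\xi,\eta)=68.6\beta^2+88.2\beta\gamma+58.8\gamma^2+49\beta\delta-29.4\gamma\delta+39.2\delta^2 .$$

Hence $F=18.2\beta\gamma+R(\gamma,-\delta)\ge0$. □

The main result follows by combining these two inequalities with (5).

**Proposition 2.3.** *Let $\|A^{-1}\|<\sqrt{10}/7$, and put $\theta=7\|A^{-1}\|/\sqrt{10}<1$. Then, for every $b$ and $x^0$, the AVE (1) has a unique solution $x^*$ and the iteration (2) is well defined. The quantities $V_k=\sum_{i=1}^nV(x_i^k,y_i^k)$ satisfy $V_{k+1}\le\theta^2V_k$, and*

$$\|x^k-x^*\|\le3\,\theta^k\|x^0-x^*\|,\qquad k=0,1,2,\ldots \tag{9}$$

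*Proof.* Put $s=\|A^{-1}\|$, so that $\theta^2=4.9s^2$. Lemma 2.1 gives unique solvability and shows that (2) is well defined. Let

$$W_k=\sum_{i=1}^nW(y_i^k,x_i^{k+1},y_i^{k+1}),$$

which is nonnegative by (8). Applying in turn Lemma 2.4, the identities (5) and Lemma 2.3, with $Q$ written as in (7), we get

$$
\begin{aligned}
V_{k+1}+W_k&\le4.9\big(9\|p^k\|^2+5\|r^{k+1}\|^2+3\|p^k+r^{k+1}\|^2\big)\\
&\le4.9s^2\big(9\|u^k\|^2+5\|v^k\|^2+3\|u^k+v^k\|^2\big)\\
&\le\theta^2(V_k+W_k).
\end{aligned}
$$

Since $\theta<1$ and $W_k\ge0$, it follows that $V_{k+1}\le\theta^2V_k$.

By (8), $27\|r^k\|^2\le V_k\le33.6\|r^k\|^2$. Together with (4), this yields

$$\|x^k-x^*\|\le\sqrt{\frac{33.6}{27}}\;\frac{1+s}{1-s}\;\theta^k\|x^0-x^*\| .$$

As $s<0.452$, the constant is less than $1.12\cdot2.65<3$. □

**Corollary 2.1.** *Suppose that $\|A^{-1}\|<\sqrt{10}/7$ or $\rho(|A^{-1}|)<1/2$. If $x^*$ has no zero component, then the iteration (2) reaches $x^*$ in finitely many steps from every starting point.*

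*Proof.* Both $x^k$ and $y^k=A^{-1}(|x^k|+b)$ tend to $x^*$. So $D(x^k)=D(y^k)=D(x^*)$ for large $k$. For such $k$ we have $f(x^k)=(A-D(y^k))(x^k-x^*)$, and (2) gives $x^{k+1}=x^*$. □

**Remark 2.2.** None of these results needs the hypothesis $D(x^k)\ne0$ of [2]. The estimate (9) is R-linear. By Remark 2.1, it cannot be strengthened to a decrease of the error norm at every step when $\|A^{-1}\|>1/3$.

## 3. Computational examples

The following examples show how far the conditions of Sect. 2 can be relaxed. All computations are exact. In each example Lemma 2.1 applies, so the AVE is uniquely solvable and an orbit of (2) can be verified by substitution in (3). Column vectors are written as rows.

**Example 3.1.** *A cycle with $\|A^{-1}\|<0.472$.* Let

$$G=\frac1{164}\begin{pmatrix}75&-19\\19&75\end{pmatrix},\qquad H=\frac1{86}\begin{pmatrix}-16&-37\\37&-16\end{pmatrix},\qquad A^{-1}=\frac12\begin{pmatrix}H+G&H-G\\H-G&H+G\end{pmatrix}.$$

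For $z\in R^2$ we have $A^{-1}(z,-z)=(Gz,-Gz)$ and $A^{-1}(z,z)=(Hz,Hz)$. Both $G$ and $H$ are nonzero multiples of rotations. Hence the last matrix is nonsingular, and

$$\|A^{-1}\|^2=\max\Big\{\frac{73}{328},\frac{1625}{7396}\Big\}=\frac{73}{328}<0.472^2 .$$

Let $P$ be the permutation matrix that exchanges the first two components with the last two. It commutes with $A$. Take

$$x^0=(-522,-312,298,32),\qquad y^0=(71,1,1,-153),\qquad b=Ay^0-|x^0| .$$

Then $y^0=A^{-1}(|x^0|+b)$. Moreover,

$$A^{-1}(|x^0|-P|x^0|)=A^{-1}(224,280,-224,-280)=(70,154,-70,-154)=y^0-Py^0,$$

so $Pb=b$. Next,

$$D(y^0)(Px^0-x^0)=(820,0,-820,0)+(0,344,0,344),$$

and $A^{-1}$ maps this vector to

$$(375,95,-375,-95)+(-148,-64,-148,-64)=(227,31,-523,-159)=Px^0-y^0 .$$

By (3), $x^1=Px^0\ne x^0$. Since $PA=AP$ and $Pb=b$, the iteration commutes with $P$. Therefore $x^2=Px^1=x^0$, and the iteration cycles.

The complete Algorithm 2.1 of [2] performs fixed point steps while $\|f(x^k)\|$ exceeds a switching tolerance. It then applies (2) until a smaller stopping tolerance is met. Under either of our conditions both phases end. In the present example, however, $\|f(x^0)\|=\|f(x^1)\|>0$. Multiplying $b$ and $x^0$ by a positive constant, we can make this value equal to the switching tolerance. The first phase is then skipped, and the algorithm never stops.

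**Example 3.2.** *Failure with $\rho(|A^{-1}|)=1/2$.* Let

$$A^{-1}=\begin{pmatrix}0&1/9&0\\-1/5&2/15&0\\9&-1&1/2\end{pmatrix},\qquad b=(0,0,-1).$$

The matrix $|A^{-1}|$ is block triangular, and its leading $2\times2$ block has row sums at most $1/3$. So $\rho(|A^{-1}|)=1/2$, and $\|A^{-1}\|_w<1$ for a suitable $w>0$. For

$$x^k=(5^{-k},5^{-k},(-1)^k)$$

we get $y^k=5^{-k}(1/9,-1/15,8)$ and $D(y^k)=\operatorname{diag}(1,-1,1)$. Hence

$$|x^k|+b+D(y^k)(x^{k+1}-x^k)=\big(5^{-k-1},\,9\cdot5^{-k-1},\,2(-1)^{k+1}\big),$$

which $A^{-1}$ maps to $x^{k+1}$. Thus $\{x^k\}$ is a divergent orbit of (2), and the strict inequality in Proposition 2.1 is needed.

The first two components form a separate AVE with $b=0$, which satisfies both of our convergence conditions. Its iterates $5^{-k}(1,1)$ never reach $x^*=0$. So the hypothesis on $x^*$ in Corollary 2.1 cannot be dropped. In contrast, the generalized Newton method terminates whenever it converges [4, Corollary 9].

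**Example 3.3.** *A scalar cycle.* Let $1/2<s<1$, $A=1/s$ and $b=-(1-s)^2/s$. The points $x^0=s-1$ and $x^1=3s-1$ give

$$y^0=(1-s)(2s-1)>0,\qquad y^1=(1+s)(2s-1)>0 .$$

We have $x^1=y^0+s(x^1-x^0)$ and $x^0=y^1+s(x^0-x^1)$. By (3), the iteration alternates between $x^0$ and $x^1$. Therefore the constant $1/2$ in Proposition 2.1 is also best possible for $\|A^{-1}\|_1$ and $\|A^{-1}\|_\infty$.

## 4. Conclusion

The two-step iteration of [2] converges globally and R-linearly if $\|A^{-1}\|<\sqrt{10}/7$ or $\rho(|A^{-1}|)<1/2$. Under either condition it terminates when the solution has no zero component. The second condition is sharp.

For the spectral norm, let $\tau$ be the largest constant such that $\|A^{-1}\|<\tau$ guarantees convergence for all $n$, $b$ and $x^0$. Proposition 2.3 and Example 3.1 give

$$0.4517\ldots=\frac{\sqrt{10}}7\le\tau\le\sqrt{\frac{73}{328}}=0.4717\ldots$$

The exact value of $\tau$ remains open.
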